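\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tE}{\tilde{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}

\title{The Third Modulus of the Utility Bounds the Impact of Information Manipulation on Optimally Controlled Mixing POMDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the performance deviation of a risk-sensitive controller in the dynamic information manipulation game of Liu and Zhu. For arbitrary policies we find the exact worst-case deviation, which corrects their bound. Our main result concerns optimal policies, a fixed action set, and kernels satisfying a two-sided mixing condition. For every nondecreasing, uniformly continuous utility, each unit of distortion is then charged a constant multiple of one stage cost times the slope of the utility. One further term is paid only once: the third modulus of smoothness of the utility at the scale $\sqrt N$, where $N$ is the horizon. For constant distortion levels and mild discounting, this term is necessary for every individual utility up to a factor $\log N$, the worst case being taken over models with an initial liability and costs that may depend on past actions. In that class, a utility of the average cost admits a horizon-free bound linear in the distortion if and only if it is Lipschitz and its derivative belongs to the Zygmund class.
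\end{abstract}

\section{Introduction}
\label{sec:intro}

A false observation can outlive the state that it describes. Even when the environment forgets its past quickly, a risk-sensitive decision-maker (DM) keeps track of the cost accumulated so far, because her attitude toward future risks depends on it. An information manipulator (IM) who sees the hidden states knows this cost better than she does. It is natural to ask how much this advantage is worth, and which feature of her preferences exposes her to it.

Liu and Zhu \cite{LZ} introduced the dynamic information manipulation game (DIMG), in which the IM replaces the kernel of a partially observable Markov decision process (POMDP) while the DM continues to trust it. Their Theorem 4 bounds the change in her expected utility by a sum over stages. The distortion $\varepsilon_n$ of a stage $n\ge1$ is weighted by the utility of the largest cost that can accumulate before that stage. For a Lipschitz utility, a constant level $\varepsilon$, and mild discounting, the sum has order $\varepsilon N^2$. So does the tight risk-neutral simulation lemma of Lobel and Parr \cite{LP} when $\varepsilon N\le1$.

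In this paper, we show that optimality and mixing lead to a different law. Suppose that the kernel satisfies the two-sided mixing condition of Definition \ref{def:mix}, and that the DM acts optimally for the nominal model after every history, as in the equilibrium of \cite{LZ}. For undiscounted stage costs in $[0,1]$ and any nondecreasing, uniformly continuous utility $U$, Theorem \ref{thm:main} reads
\begin{equation}
|\tilde J-J|\le C\,\omega_1(U;1)\sum_n\varepsilon_n+C\,\omega_3(U;\sqrt N)\,\min\Big\{1,\sum_n\varepsilon_n\Big\}.
\label{eq:intro}
\end{equation}
Here $J$ and $\tilde J$ are the nominal and manipulated expected utilities, $\omega_k$ is the $k$th modulus of smoothness, and $C$ depends only on the mixing constant. The theorem covers every discount factor.

The hidden cost fluctuates on the scale $\sqrt N$, so one might expect the first or the second modulus at that scale. Both contributions cancel under an optimal policy. The remaining term comes from the way the DM's risk attitude varies with the accumulated cost.

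Theorem \ref{thm:lower} shows that this term is necessary for each utility, up to a logarithm, when the levels are constant and discounting is mild. Its examples use an initial liability and a cost that depends on earlier actions. Over such models, the worst deviation for the shortfall utility $U(t)=t^+$ has exact order $\varepsilon N+\min\{\varepsilon N^{3/2},\sqrt N\}$. We also characterize the utilities of the average cost for which the deviation is $O(\varepsilon)$ uniformly in the horizon.

The analysis has three steps. We first show that one observation moves the DM's optimal value by no more than the utility of a bounded number of stages. We then identify orthogonality relations, between her observable martingales and her error about the total cost, that manipulation disturbs only slightly. Finally, we use the monotonicity of $U$ to reduce the realized utility to these relations and a third-order remainder.

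Section \ref{sec:related} reviews earlier work, and Section \ref{sec:model} sets up the game. Section \ref{sec:analysis} carries out the first two steps. Section \ref{sec:impacts} proves the upper and lower bounds, and Section \ref{sec:conclusion} concludes.

\section{Related Works}
\label{sec:related}

The closest work is \cite{LZ}, which builds on the general-utility POMDP of B\"auerle and Rieder \cite{BR}. A related model with exponential utility appears in \cite{LZ2}. Theorem numbers for \cite{LZ} refer to its July 2025 version.

Bounds for a fixed policy under a perturbed kernel include the simulation lemma of Kearns and Singh \cite{KS}, whose telescoping argument we use. Lobel and Parr \cite{LP} obtained the best constant for expected cost by tracking the overlap of the two laws. Our Theorem \ref{thm:exact} extends their idea to general utilities. Pariente and Indelman \cite{PI} bound the distribution function of the return by a sum of stagewise total variation errors. Applied to a utility, such an estimate charges each error the whole range of that utility.

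Robustness of optimal partially observed control is studied by Kara and Y\"uksel \cite{KY}. Demirci, Kara, and Y\"uksel \cite{DKY} give explicit bounds for misspecified models, including average-cost bounds under contraction conditions on the filter. Kraske et al.\ \cite{KH} compute the largest observation perturbation, possibly history dependent, that a finite-state controller tolerates. These works concern expected additive costs. For affine $U$ the last term of (\ref{eq:intro}) vanishes, leaving a horizon-free rate per stage of the kind found in \cite{DKY}. Our contribution is the nonlinear case, for which we know of no comparable bound.

Several tools are classical. Mixing of the hidden chain given the observations comes from filter stability theory \cite{DG,CMR}. The concavity argument in Lemma \ref{lem:value} adapts one from average-cost control \cite{Pl,RS}. We also use Glaeser's inequality \cite{Gl}, smoothing by Steklov means \cite{DL}, and the mean central limit theorem \cite{Go}. Lemma \ref{lem:rigid} is a quantitative relative of Pratt's result that risk premia are independent of wealth only under constant absolute risk aversion \cite{Pr}.

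\section{The Information Manipulation Game}
\label{sec:model}

\subsection{Lower Level Control Problem}

The state at stage $n=0,\dots,N-1$ is $Z_n=(X_n,Y_n)$, with values in a product $\mathcal X\times\mathcal Y$ of Borel spaces. The DM sees $H_n=(X_0,A_0,\dots,X_n)$ and chooses $A_n=\pi_n(H_n)$ in a Borel space $\mathcal A$. We write $H=H_{N-1}$ and $a^n=(a_0,\dots,a_n)$, and we let $H_{-1}$ be empty.

The nominal law $Q_n$ of $Z_n$ given the past has a bounded density $q_n(\cdot\,|z_{n-1},a^{n-1})$ with respect to a product $\lambda\otimes\nu$ of probability measures. For $n=0$ this is the initial density. The stage costs $c_n(z_n,a^n)$ lie in $[0,\bar c]$, where $\bar c>0$, and the discount factor is $\beta\in(0,1]$. Define
\[
S_n=\sum_{k<n}\beta^kc_k,\qquad w_n=\bar c\beta^n,\qquad \sigma^2=\sum_{n<N}w_n^2 .
\]
The DM minimizes $J=\E\,U(s+S_N)$, where $s\in\R$ is a known initial liability. The model of \cite{LZ} has $s=0$ and stationary data that depend on the latest action only. Conversely, dependence on the stage and on past actions can be written in that form by storing them in the unobservable state.

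The utility $U:\R\to\R$ is nondecreasing and uniformly continuous. Only its values on the compact range of $s+S_N$ matter, so every utility in \cite{LZ} is covered after extension from that range. With $\Delta_hU(t)=U(t+h)-U(t)$, set
\[
\omega_k(r)=\omega_k(U;r)=\sup_{0\le h\le r}\|\Delta_h^kU\|_\infty,\qquad \ell=\omega_1(w_{N-1})/w_{N-1}.
\]
The number $\ell$ is finite, and is at most the Lipschitz constant of $U$ if there is one. By subadditivity,
\begin{equation}
|U(t)-U(t')|\le\ell\,(|t-t'|+w_{N-1}).
\label{eq:lip}
\end{equation}

\begin{definition}
\label{def:mix}
(Mixing.) Let $\kappa\in(0,1]$. The model is $\kappa$-mixing if the action set does not depend on the observation, the $X$-marginal of every $q_n$ is everywhere positive, and
\begin{equation}
q_n(z'|z,a^{n-1})\ge\kappa\,q_n(z'|\bar z,a^{n-1})\quad\text{for all }n\ge1,\ z,\ \bar z,\ z',\ a^{n-1}.
\label{eq:mix}
\end{equation}
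\end{definition}

Condition (\ref{eq:mix}) holds if the bounded density of \cite{LZ} is also bounded away from zero. It also holds if the hidden transition density lies between two positive constants and the observation is drawn from the new hidden state by an arbitrary sensor.

In a mixing model, Bayes' formula defines the posterior at every observable history. We call a policy \emph{optimal} if it minimizes the conditional expected utility after every such history. We assume that optimal policies exist for $U$ and for the identity utility. This is elementary for finite models. Under the continuity and compactness assumptions of \cite{BR,LZ}, such policies are given by dynamic programming \cite[Theorem 2]{LZ}.

\subsection{Upper Level Designs}

A \emph{design} is a sequence of kernels $P_n$ that generate $Z_n$ from all previous states and actions. It is \emph{stagewise consistent} \cite{LZ} if $P_n$ and $Q_n$ always have the same $Y$-marginal. It has \emph{levels} $\varepsilon_n\in[0,1]$ if $\sup_B|P_n(B)-Q_n(B)|\le\varepsilon_n$ after every past. We write
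\[
\eta=\sum_n\varepsilon_n,\qquad d=\sum_nw_n\varepsilon_n .
\]
For a fixed policy, $\tE$ denotes expectation under the design, and $\tilde J=\tE\,U(s+S_N)$. Our upper bounds hold for all designs, consistent or not. They therefore hold at an equilibrium of information distortion, whatever the IM's objective. Our lower bounds use consistent designs.

Normalizing the minimum of $P_n$ and $Q_n$ gives kernels $K_n,K_n^+,K_n^-$ with
\begin{equation}
P_n=(1-\varepsilon_n)K_n+\varepsilon_nK_n^+,\qquad Q_n=(1-\varepsilon_n)K_n+\varepsilon_nK_n^- .
\label{eq:split}
\end{equation}

For a bounded function $G$ of the path, let $\E_nG$ be its expectation when $z_0,\dots,z_n$ are prescribed and all later stages are nominal. This is defined at every $(z_0,\dots,z_n)$. Put $\E_{-1}G=\E G$. Telescoping gives
\begin{equation}
\tE G-\E G=\sum_n\tE\int\E_nG\;d(P_n-Q_n).
\label{eq:tel}
\end{equation}
Consequently, if $\Gamma_n$ and $\Theta_n$ depend only on $z_0,\dots,z_{n-1}$, then
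\begin{equation}
|\E_nG-\Gamma_n|\le\Theta_n\ \text{ for all }n\quad\Longrightarrow\quad|\tE G-\E G|\le2\sum_n\varepsilon_n\tE\,\Theta_n .
\label{eq:hybrid}
\end{equation}

\section{Analysis of the Decision-Maker's Problem}
\label{sec:analysis}

In this section the model is $\kappa$-mixing, a policy is fixed, and $s$ is absorbed into $U$. Constants $C$, and those implied by $O(\cdot)$, depend only on $\kappa$. Pointwise estimates hold at every history, since the IM may choose histories that are nominally very unlikely.

Put $\rho=1-\kappa^2/2$. We assume here that $\beta\ge\rho^{1/4}$, so that
\begin{equation}
\sum_kw_k\,\rho^{|n-k|/2}\le Cw_n .
\label{eq:slow}
\end{equation}
Smaller discount factors are handled directly in the proof of Theorem \ref{thm:main}.

\subsection{Beliefs about the Accumulated Cost}

For $0\le n\le N$, define the DM's estimate, her normalized error, and her normalized variance by
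\[
\hat S_n=\E[S_n|H_{n-1}],\qquad e_n=(S_n-\hat S_n)/\sigma,\qquad v_n=\Var(S_n|H_{n-1})/\sigma^2 .
\]
We abbreviate $e=e_N$ and $v=v_N$.

\begin{lemma}
\label{lem:belief}
The following statements hold.\\
(a) For $n\le k$, the laws of $Y_k$ given $(Z_n,H_k)$ and given $H_k$ are within $\rho^{k-n}$ in total variation.\\
(b) Let $j\ge n$. Given $H_j$ and $Y_n$, one can couple $S_n$ with a variable $S'$ that has the law of $S_n$ given $H_{n-1}$, in such a way that $\|S_n-S'\|_2\le Cw_n$.\\
(c) $\E[|e_n|^3\,|H_{n-1}]\le C$, and hence $v_n\le C$.\\
(d) For $n<N$,
\[
\E_n[e|H]=e_n+O(w_n/\sigma),\qquad \E_n[e^2-v|H]=e_n^2-v_n+O\big((1+|e_n|)w_n/\sigma\big).
\]
\end{lemma}

\noindent{\bf Proof}.
Given $H_j$, the density of $(Y_0,\dots,Y_j)$ is proportional to $\prod_{k\le j}q_k$, so this sequence is a Markov chain. We suppress the actions.

Its forward kernel from $y$ to $y'$ is proportional to $q_{k+1}(x_{k+1},y'|x_k,y)$ times a positive function of $y'$. By (\ref{eq:mix}), changing $y$ changes the numerator and the normalizing constant by factors in $[\kappa,1/\kappa]$. Each row therefore dominates $\kappa^2$ times any other row. Two copies of the chain started at stage $n$ can thus be coupled to differ at stage $k$ with probability at most $\rho^{k-n}$. This proves (a).

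The backward kernel from $y'$ is proportional to $b_k(dy)\,q_{k+1}(x_{k+1},y'|x_k,y)$, where $b_k$ is the law of $Y_k$ given $H_k$. It does not depend on $j$, and it dominates $\kappa b_k$. The two laws of $(Y_{n-1},\dots,Y_0)$ in (b) use these same kernels. They can be coupled to differ at stage $k$ with probability at most $\rho^{n-1-k}$. Minkowski's inequality and (\ref{eq:slow}) give (b).

For (c), reveal $Y_0,Y_1,\dots$ under the posterior given $H_{n-1}$. The $k$th increment of the Doob martingale of $S_n$ is at most $\sum_{i\ge k}w_i\rho^{i-k}\le Cw_k$ in absolute value. Azuma's inequality applies.

For (d), fix $H$ and the prescribed value $y_n$, and draw a hidden path from the posterior given $H$. Given its coordinate $Y_n$, its past and future are independent. Couple the past with $S'$ as in (b). Independently, couple the future with a forward chain started at $y_n$, and let $T'$ be the cost of that chain from stage $n$ on. The conditional laws of $S'$ and $T'$ do not depend on $Y_n$, so $S'$ and $T'$ are independent. Moreover, $\|S_N-S'-T'\|_2\le Cw_n$. Comparing means and standard deviations, and using (c), we obtain
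\[
\hat S_N=\hat S_n+\E T'+O(w_n),\qquad \sigma^2v=\sigma^2v_n+\Var T'+O(w_n\sigma).
\]
Under $\E_n[\,\cdot\,|H]$, the cost $S_n$ is fixed and $S_N-S_n$ has the law of $T'$. Both formulas follow.
\qed

\subsection{Increments of the Optimal Value}

Let $V_n(h_n)$ be the least conditional expected utility after the history $h_n$.

\begin{lemma}
\label{lem:value}
For fixed $(h_{n-1},a_{n-1})$, the oscillation of $V_n$ as a function of $x_n$ is at most $C\ell w_n$.
\end{lemma}

\noindent{\bf Proof}.
Let $F$ be the law of $S_n$ given $(h_{n-1},a_{n-1})$, and put $\bar U(t)=\int U(t+t')F(dt')$. For $k\ge n$ and given actions $a^{k-1}$, let $\Phi_k(\mu)$ be the infimum of $\E\,\bar U(\sum_{i\ge k}\beta^ic_i)$ over policies that start at stage $k$ with $Z_k\sim\mu$. As an infimum of linear functions, $\Phi_k$ is concave. Let $o_k$ be the supremum over $a^{k-1}$ of its oscillation in $\mu$, with $o_N=0$.

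Write $\mu Q_a$ for the law of $Z_{k+1}$ under action $a$, and let $\psi(a)=\sup_\mu\Phi_{k+1}(\mu Q_a)$. By (\ref{eq:mix}), $\mu Q_a\ge\kappa\,\mu'Q_a$ for all $\mu,\mu'$. Concavity then gives
\[
\Phi_{k+1}(\mu Q_a)\ge\psi(a)-(1-\kappa)o_{k+1}.
\]
Conditioning on $Z_k$ and dropping the cost of stage $k$, we get $\Phi_k(\mu)\ge\inf_a\psi(a)-(1-\kappa)o_{k+1}$. Playing a constant action at stage $k$ gives $\Phi_k(\mu)\le\inf_a\psi(a)+\omega_1(w_k)$. Hence $o_k\le2\ell w_k+(1-\kappa)o_{k+1}$, and so $o_n\le2\ell w_n/\kappa$.

By Lemma \ref{lem:belief}(b) and (\ref{eq:lip}), replacing $S_n$ by an independent variable with law $F$ changes the value of every continuation after $h_n$ by $O(\ell w_n)$. Thus $V_n(h_n)=\Phi_n(\delta_{x_n}\otimes b_n)+O(\ell w_n)$, which proves the claim.
\qed

An \emph{observable martingale} is a sequence $L_n(H_n)$, $-1\le n<N$, such that $L_{n-1}$ is the average of $L_n$ under the nominal predictive law of $X_n$, for every observation sequence. If the fixed policy is optimal, then $(V_n)$ is an observable martingale with
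\begin{equation}
V_{-1}=J,\qquad V_{N-1}=\E[U(S_N)|H],\qquad|V_n-V_{n-1}|\le C\ell w_n .
\label{eq:V}
\end{equation}

Let $V^0_n$ be the value for the identity utility, and let $t_*$ be the least expected total cost. Under the fixed policy, set $M_n=\sum_{k\le n}(V^0_k-\E[V^0_k|H_{k-1}])$. This is an observable martingale with $M_{-1}=0$. Bellman's inequality $V^0_{k-1}\le\E[V^0_k|H_{k-1}]$ and Lemma \ref{lem:value} give
\begin{equation}
\hat S_N\ge V^0_{N-1}\ge t_*+M_{N-1},\qquad|M_n-M_{n-1}|\le Cw_n .
\label{eq:M}
\end{equation}

\subsection{Orthogonality under Manipulation}

In the nominal model, $e$ and $e^2-v$ are orthogonal to every function of $H$. The IM can destroy this property in general, but he can change it only slightly for martingales with small increments.

\begin{lemma}
\label{lem:orth}
Let $(L_n)$ be an observable martingale with $|L_{-1}|\le\sigma$ and $|L_n-L_{n-1}|\le w_n$, and write $L=L_{N-1}$. Under every design the following statements hold.\\
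(a) $|\tE L-L_{-1}|\le Cd$, and every $L_n$ and $\sigma e_n$ has $L^5$ norm at most $C(\sigma+d)$.\\
(b) If $d\le\sigma$, then $|\tE[Le]|+|\tE[L(e^2-v)]|\le Cd$.
\end{lemma}

\noindent{\bf Proof}.
For $k\ge n$, Lemma \ref{lem:belief}(a) shows that the law of $X_{k+1}$ given $(Z_n,H_k)$ is within $\rho^{k-n}$ of the DM's predictive law. Hence $|\E_n(L_{k+1}-L_k)|\le2w_{k+1}\rho^{k-n}$. Together with Lemma \ref{lem:belief}(d), this yields
\begin{equation}
\E_nL=L_{n-1}+O(w_n),\qquad\E_n(\sigma e)=\sigma e_n+O(w_n).
\label{eq:reg}
\end{equation}
The first claim of (a) follows from (\ref{eq:hybrid}). For $G=L$ or $G=\sigma e$, (\ref{eq:reg}) shows that $\E_nG-\E_{n-1}G=O(w_n)$. Under the design, this increment has conditional mean $O(\varepsilon_nw_n)$. Azuma's inequality bounds the $L^5$ norm of $\E_nG-\E G$ by $C(\sigma+d)$, which completes (a). Under nominal continuation the increments are martingale differences, so we also have $\E_n|L|\le|L_{n-1}|+C\sigma$.

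For (b), let $(\Psi,\Psi_n)$ be either $(e,e_n)$ or $(e^2-v,\,e_n^2-v_n)$. Since $L$ is a function of $H$, Lemma \ref{lem:belief}(d) and (\ref{eq:reg}) give
\begin{align*}
\E_n[L\Psi]&=\Psi_n\,\E_nL+O\big((1+|e_n|)(w_n/\sigma)\,\E_n|L|\big)\\
&=\Psi_nL_{n-1}+O\big(w_n(1+e_n^2+L_{n-1}^2/\sigma^2)\big).
\end{align*}
The main term and the error bound do not depend on $z_n$. By (a), the error bound has manipulated expectation $O(w_n)$. Since $\E[L\Psi]=0$, the claim follows from (\ref{eq:hybrid}).
\qed

\section{Impacts of Manipulation on Performance}
\label{sec:impacts}

\subsection{Arbitrary Policies and Kernels}

We first settle the problem without mixing or optimality. Let $R_n=\sum_{k=n}^{N-1}w_k$.

\begin{theorem}
\label{thm:exact}
For every model, policy, and design,
\begin{equation}
|\tilde J-J|\le\max\ \sum_n\varepsilon_n\prod_{k<n}(1-\varepsilon_k)\,\big[U(s_n+R_n)-U(s_n)\big],
\label{eq:exact}
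\end{equation}
where the maximum is over sequences with $s_0=s$ and $0\le s_{n+1}-s_n\le w_n$. For every $U$ and all levels, equality is attained by a finite model with one action and a consistent design.
\end{theorem}

\noindent{\bf Proof}.
Generate a path from the kernels $K_n$ of (\ref{eq:split}), and toss independent coins with success probabilities $\varepsilon_n$. The manipulated and nominal processes follow this path until the first success, say at stage $n$. They then use $K_n^+$ and $K_n^-$, respectively, and afterwards their own kernels. Both total costs lie in $[S_n,S_n+R_n]$. Averaging over the coins for a fixed path proves (\ref{eq:exact}).

For equality, take a maximizing sequence, a one-point $\mathcal Y$, and $\mathcal X=\{0,1,2\}$ with $1$ and $2$ absorbing. Let the discounted costs of these three states at stage $n$ be $s_{n+1}-s_n$, $0$, and $w_n$. The process is in state $0$ before stage $0$ and, while there, leaves it at stage $n$ with probability $\varepsilon_n$. It moves to $1$ in the nominal model and to $2$ under the design.
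\qed

For affine $U$, constant levels, and an undistorted initial law, this is the transition-error bound of \cite{LP}. The weights in (\ref{eq:exact}) involve the cost still to come, whereas those in \cite[Theorem 4]{LZ} involve the cost already incurred. That theorem does not hold as stated. Take $N=2$, $\beta=0.9$, $U(t)=t^2$ on the cost range, $c=x\in\{0,1\}$, and $X_0=1$. Let the IM raise the probability of $X_1=1$ from $1/2$ to $1/2+\varepsilon$. The deviation is $2.61\varepsilon$, while the stated bound is at most $2\varepsilon$ under either normalization of total variation.

\subsection{Optimal Policies in Mixing Models}

The main theorem needs one fact about monotone functions. We use Glaeser's inequality: if $f\ge0$ and $|f''|\le1$ on $\R$, then $f'^2\le2f$. It follows because $f(t)+f'(t)h+h^2/2\ge0$ for all $h$. In particular, $\sqrt f$ is $1$-Lipschitz.

\begin{lemma}
\label{lem:calc}
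Let $u:\R\to\R$ be nondecreasing, and let $g\in C^3(\R)$ satisfy $|u-g|\le1/2$ and $|g'''|\le1$. Then $p:=\sqrt{g'(0)+2}\ge1$ and $|g''(0)|\le2p$. There is an absolute constant $C$ such that, for $m\le t$ and $\xi=u(t)-u(m)$,
\begin{align}
|g'(t)-g'(0)-g''(0)m|+|g''(t)-g''(0)|&\le C(\xi/p+1+m^2),\label{eq:c1}\\
|g''(t)|&\le C(p+|m|+\xi^{1/3}).\label{eq:c2}
\end{align}
\end{lemma}

\noindent{\bf Proof}.
Taylor's formula gives $2g'(y)\ge g(y+1)-g(y-1)-1/3\ge-4/3$. Hence $\phi=\sqrt{g'+2}\ge1$. By Glaeser's inequality, $\phi$ is $1$-Lipschitz and $|g''|\le2\phi$.

Let $K=\max_{[m,t]}\phi$ and $r=\min\{t-m,K/2\}$. The sum $|g'(t)-g'(m)|+|g''(t)-g''(m)|$ is at most $(2K+1)(t-m)$, and also at most $K^2+4K$. It is therefore at most $10Kr$. Expanding $g'(m)$ and $g''(m)$ at $0$, we see that (\ref{eq:c1}) follows once $Kr\le C(\xi/p+1+m^2)$.

The interval $[m,t]$ contains a subinterval of length $r$ on which $\phi\ge K/2$. If $K\ge4$, then $g'\ge K^2/8$ there, and the monotonicity of $u$ gives
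\begin{equation}
\xi+1\ge K^2r/8 .
\label{eq:xi}
\end{equation}
If $K\ge\max\{4,p/2\}$, it follows that $Kr\le16(\xi+1)/p$. Otherwise $K<4$ or $K<p/2$. In the latter case $p-|m|\le\phi(m)\le K$ forces $K<|m|$. In both cases $Kr\le16+m^2$. This proves (\ref{eq:c1}).

If $K\ge\max\{4,2\phi(m)\}$, then $t-m\ge K/2$, and (\ref{eq:xi}) gives $K^3\le16(\xi+1)$. Otherwise $K\le4+2(p+|m|)$. Since $|g''(t)|\le2K$, we obtain (\ref{eq:c2}).
\qed

\begin{theorem}
\label{thm:main}
Suppose that the model is $\kappa$-mixing and that the DM's policy is optimal. For every nondecreasing, uniformly continuous $U$, every $N$ and $\beta\in(0,1]$, and every design with levels $(\varepsilon_n)$,
\begin{equation}
|\tilde J-J|\le C\,\ell\,\bar c\sum_n\beta^n\varepsilon_n+C\,\omega_3(U;\sigma)\min\Big\{1,\sum_n\varepsilon_n\Big\},
\label{eq:main}
\end{equation}
where $\sigma=\bar c\,(\sum_{n<N}\beta^{2n})^{1/2}$ and $C$ depends only on $\kappa$.
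\end{theorem}

\noindent{\bf Proof}.
We may assume that $s=0$ and $\ell>0$. If $\beta<\rho^{1/4}$, then $R_n\le Cw_n$, and Theorem \ref{thm:exact} with (\ref{eq:lip}) gives $|\tilde J-J|\le C\ell d$. We therefore assume $\beta\ge\rho^{1/4}$, so that Section \ref{sec:analysis} applies.

\emph{Step 1: Reductions.} It suffices to prove that every design satisfies
\begin{equation}
|\tilde J-J|\le C\big(\ell d+\omega_3(\sigma)\big).
\label{eq:weak}
\end{equation}
For $\eta\ge1$ this is (\ref{eq:main}). For $\eta<1$, let $\tilde J^{n,\pm}$ be the objective under the design that uses $P_k$ for $k<n$, then $K_n^\pm$, and then the nominal kernels. By (\ref{eq:split}) and (\ref{eq:tel}),
\[
\tilde J-J=\sum_n\varepsilon_n(\tilde J^{n,+}-\tilde J^{n,-}).
\]
Applying (\ref{eq:weak}) to these designs bounds the sum by $C\sum_n\varepsilon_n(\ell d+\ell w_n+\omega_3(\sigma))\le C(2\ell d+\eta\,\omega_3(\sigma))$, as required.

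By (\ref{eq:V}) and Lemma \ref{lem:orth}(a), $|\tE V_{N-1}-J|\le C\ell d$. By (\ref{eq:lip}) and Lemma \ref{lem:belief}(c), $|U(S_N)-V_{N-1}|\le C\ell\sigma(1+|e|)$. Hence $|\tilde J-J|\le C\ell(\sigma+d)$, which proves (\ref{eq:weak}) when $d>\sigma$. From now on, $d\le\sigma$.

\emph{Step 2: Smoothing and scaling.} We have $\omega_3(\sigma)\le4\omega_1(\sigma)\le8\ell\sigma$. Fix $\Omega\in(\omega_3(\sigma),9\ell\sigma]$, and put $\Lambda=\ell\sigma/\Omega\ge1/9$. Let $\vartheta$ be the sum of three independent uniform variables on $[0,\sigma/3]$, and define
\[
g_0(y)=\E\big[3U(y+\vartheta)-3U(y+2\vartheta)+U(y+3\vartheta)\big].
\]
Then $|g_0-U|=|\E\Delta^3_\vartheta U|\le\Omega$. The third derivative of $\E U(y+i\vartheta)$ is $(i\sigma/3)^{-3}\Delta^3_{i\sigma/3}U(y)$, so $|g_0'''|\le100\,\Omega/\sigma^3$. The functions
\[
u(y)=\frac{U(t_*+\sigma y)-g_0(t_*)}{100\,\Omega},\qquad g(y)=\frac{g_0(t_*+\sigma y)-g_0(t_*)}{100\,\Omega}
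\]
satisfy the hypotheses of Lemma \ref{lem:calc}, and $g(0)=0$. Taylor's formula at $\pm1$ and (\ref{eq:lip}) give $|g'(0)|+|g''(0)|\le C\Lambda$. Introduce
\[
t=(\hat S_N-t_*)/\sigma,\qquad m=M_{N-1}/\sigma,\qquad V=\E[u(t+e)|H],\qquad j=\E V .
\]
Then $t\ge m$ by (\ref{eq:M}), and $\tilde J-J=100\,\Omega\,(\tE u(t+e)-j)$.

\emph{Step 3: The use of optimality.} Under a risk-neutral optimal policy, $S_N-t_*=(V^0_{N-1}-t_*)+\sigma e$ has mean zero. Its $L^3$ norm is at most $C\sigma$, by Lemma \ref{lem:orth}(a) for that policy and the nominal design. The DM does at least as well as that policy. Expanding $g$ at $0$ therefore gives
\begin{equation}
j\le C(1+|g''(0)|)\le Cp .
\label{eq:j}
\end{equation}

We return to the DM's policy. Expanding $g$ at $t$ and using Lemma \ref{lem:belief}(c), we have
\begin{align}
V&=g(t)+\tfrac12g''(t)v+O(1),\label{eq:t1}\\
u(t+e)&=V+g'(t)e+\tfrac12g''(t)(e^2-v)+O(1+|e|^3).\label{eq:t2}
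\end{align}
Let $\xi=u(t)-u(m)\ge0$. From (\ref{eq:t1}) and (\ref{eq:c2}),
\[
V\ge u(m)+\xi-C(p+|m|+\xi^{1/3})\ge g'(0)m+\xi/2-Cp(1+|m|)^3 .
\]
With $L=V-j-g'(0)m$, inequality (\ref{eq:j}) yields the pointwise bound
\begin{equation}
\xi\le2L+Cp(1+|m|)^3 .
\label{eq:waste}
\end{equation}

\emph{Step 4: Cancellation.} Define
\[
G=V+g'(0)e+g''(0)me+\tfrac12g''(0)(e^2-v),\qquad\chi=1+C_1+e^2-v,
\]
where the constant $C_1$ is an upper bound for $v$. Thus $1+e^2\le\chi\le1+C_1+e^2$. By (\ref{eq:t2}) and (\ref{eq:c1}),
\[
|u(t+e)-G|\le C\chi\,(\xi/p+1+m^2)+C(1+|e|^3).
\]
Since $\chi>0$, we may insert (\ref{eq:waste}). For a constant $C_2>0$ depending only on $\kappa$, this gives
\begin{equation}
|u(t+e)-G|\le C_2\,\chi L/p+C(1+|m|+|e|)^5 .
\label{eq:point}
\end{equation}
Note that $L$ appears here without an absolute value.

By (\ref{eq:V}) and (\ref{eq:M}), each of $V-j$, $L$, $g''(0)m$, and the constants $g'(0)$ and $g''(0)$ is $C\Lambda/\sigma$ times the final value of a martingale as in Lemma \ref{lem:orth}. That lemma shows that
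\[
|\tE G-j|+|\tE[\chi L]|\le C\Lambda d/\sigma,\qquad\tE(1+|m|+|e|)^5\le C .
\]
Taking $\tE$ in (\ref{eq:point}) and using $p\ge1$, we obtain $|\tE u(t+e)-j|\le C(\Lambda d/\sigma+1)$. Hence $|\tilde J-J|\le C(\ell d+\Omega)$. Letting $\Omega$ decrease to $\omega_3(\sigma)$ proves (\ref{eq:weak}).
\qed

\subsection{Lower Bounds and Examples}

Let $\zeta$ be standard normal and $U_h(t)=\E U(t+h\zeta)$. The lower bound is stated through a smoothed form of the third modulus,
\[
\omega_3^*(r)=\omega_3^*(U;r)=\sup_{0<h\le r}h^3\|U_h'''\|_\infty .
\]
In the next two lemmas and in Theorem \ref{thm:lower}, the constants $c,C>0$ are absolute.

Differentiating the Gaussian kernel gives $\omega_3^*(r)\le C\omega_1(r)$. Since $\|U_h'''\|_\infty$ is nonincreasing in $h$, we have $\omega_3^*(br)\le b^3\omega_3^*(r)$ for $b\ge1$. Since $U_h$ is a Gaussian smoothing of $U_{h/2}$,
\begin{equation}
\|U_h^{(i)}\|_\infty\le Ch^{-i}\omega_3^*(h),\qquad i=3,4,5.
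\label{eq:der}
\end{equation}
We record a comparison of a kind that is standard in approximation theory.

\begin{lemma}
\label{lem:compare}
For $0<r_0\le r$, we have $\omega_3(r)\le C\big[\omega_3^*(r)+\int_{r_0}^r\omega_3^*(h)\,h^{-1}dh+\omega_1(r_0)\big]$.
\end{lemma}

\noindent{\bf Proof}.
Let $T_h=U_h-\frac12h^2U_h''$. Then $\|T_{r_0}-U\|_\infty\le C\omega_1(r_0)$, and the heat equation gives $\partial_hT_h=-\frac12h^3U_h^{(4)}$. Apply (\ref{eq:der}) to both terms of $\omega_3(r)\le8\|U-T_r\|_\infty+r^3\|T_r'''\|_\infty$.
\qed

The next lemma finds a small gamble that no sure payment can match across the likely values of the hidden cost.

\begin{lemma}
\label{lem:rigid}
There is an absolute $\tau\in(0,1)$ with the following property. For every $r>0$ there are $h\in(0,r]$ and $t_0\in\R$ such that, for all $m\in\R$,
\begin{equation}
\E\,\big|U_{\sqrt\tau h}(t_0+\sqrt2h\zeta)-U(t_0+\sqrt2h\zeta+m)\big|\ge c\,\omega_3^*(r).
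\label{eq:rigid}
\end{equation}
\end{lemma}

\noindent{\bf Proof}.
Assume $\omega_3^*(r)>0$, and choose $h\le r$ with $h^3\|U_h'''\|_\infty>\omega_3^*(r)/2$. Rescale the argument and the values so that $h=1$ and $\omega_3^*(r)=1$. Then $f=U_1'$ is nonnegative and bounded, and $1/2<\|f''\|_\infty\le1$. By (\ref{eq:der}), $f'''$ and $f^{(4)}$ are bounded by $C$.

There is an interval of length $c$ on which $|f''|\ge1/4$. Since $f\ge0$, a second difference shows that it contains a point $t_1$ with $f(t_1)\ge c_1$, for an absolute $c_1>0$.

Let $\psi=f''-f'^2/f$. We claim that some $t_0$ satisfies $f(t_0)\ge c_1$ and $|\psi(t_0)|\ge1/16$. Suppose not. If $f'(t_1)>0$, consider the maximal interval $(t_1,t_2)$ on which $f'>0$. There $f\ge c_1$, and
\[
\Big(\frac{f'^2}{f^2}-\frac1{8f}\Big)'=\frac{2f'}{f^2}\Big(\psi+\frac1{16}\Big)\ge0 .
\]
The lower limit of $f'$ at $t_2$ is zero; when $t_2=\infty$, this is because $f$ is bounded. Hence $f'^2/f\le1/8$ at $t_1$. The same conclusion holds if $f'(t_1)<0$, by reflection, and trivially if $f'(t_1)=0$. Thus $|f''(t_1)|\le3/16$, a contradiction.

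Put $D(t)=U_{\sqrt{1+\tau}}(t)-U_1(t+m)$. The standard normal density and the absolute value of its derivative are bounded by a multiple of the density of $\sqrt2\zeta$. So $|D(t_0)|+|D'(t_0)|$ is at most $C$ times the left side of (\ref{eq:rigid}). It suffices to show that $|D(t_0)|\le\tau^2$ implies $|D'(t_0)|\ge\tau^2$ for a small absolute $\tau$.

Write $f_0,f_0',f_0''$ for the values at $t_0$. By the heat equation and Glaeser's inequality, $|D(t_0)|\le\tau^2$ gives
\[
\int_0^mf(t_0+y)\,dy=\tfrac\tau2f_0'+O(\tau^2)=O(\tau\sqrt{f_0}).
\]
We have $f\ge0$ everywhere, and $f\ge f_0/4$ within distance $\sqrt{c_1}/2$ of $t_0$. For small $\tau$ it follows that $|m|\le C\tau/\sqrt{f_0}$, and then that $f_0m=\frac\tau2f_0'+O(\tau^2)$. Since $|f_0'|/f_0\le C$,
\[
D'(t_0)=\tfrac\tau2f_0''-f_0'm+O(\tau^2)=\tfrac\tau2\psi(t_0)+O(\tau^2).
\]
This has absolute value at least $\tau^2$ when $\tau$ is small enough.
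\qed

Fix $\kappa$ and $\beta$, and let $\bar c=1$. Denote by $\mathcal D(U,N,\varepsilon)$ the supremum of $|\tilde J-J|$ over the $\kappa$-mixing models of Section \ref{sec:model}, their optimal policies, and consistent designs with all levels equal to $\varepsilon$. The initial liability is part of the model, and now $\eta=\varepsilon N$.

\begin{theorem}
\label{thm:lower}
Let $\kappa\in(0,1]$ and $\beta^N\ge1/2$. For every nondecreasing, uniformly continuous $U$,
\begin{equation}
\mathcal D(U,N,\varepsilon)\ge c\,\min\{1,\eta\}\Big[\omega_1(\max\{1,\eta\})+\omega_3^*(\sqrt N)\Big].
\label{eq:lower}
\end{equation}
The same holds with $\omega_3(\sqrt N)/\log(2N)$ in place of $\omega_3^*(\sqrt N)$. Models with binary observations, hidden states, and actions, and with states independent over time, suffice.
\end{theorem}

\noindent{\bf Proof}.
We specify discounted stage costs in $[0,1/2]$, which is admissible since $\beta^N\ge1/2$. Both models below are $1$-mixing.

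\emph{First model.} Let the $Y_n$ be independent fair bits and $X_n=Y_n$. Charge $1/2$ when $A_n\ne Y_n$. The policy $A_n=X_n$ is optimal and pays nothing. The IM flips each observation with probability $\varepsilon$. By the Paley--Zygmund inequality, the number of flips is at least $\max\{1,\eta\}/2$ with probability at least $c\min\{1,\eta\}$. Taking the supremum over $s$ and using the subadditivity of $\omega_1$, we get
\begin{equation}
\mathcal D\ge c\min\{1,\eta\}\,\omega_1(\max\{1,\eta\}).
\label{eq:first}
\end{equation}
Since $\omega_3^*\le C\omega_1$, this proves (\ref{eq:lower}) for $N<3$.

\emph{Second model.} Let $N\ge3$ and $k=\lfloor N/3\rfloor$. Take $h$ and $t_0$ from Lemma \ref{lem:rigid} with $r=\sqrt{k/32}$. Put $\theta_1=h\sqrt{2/k}$ and $\theta_2=h\sqrt{\tau/k}$, both at most $1/4$. The $Y_n$ are independent fair signs. Independently of them and of each other, the $X_n\in\{0,1\}$ equal $1$, an alarm, with probability $1/N$. There are three consecutive blocks of $k$ stages, and any remaining stage is free.
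\begin{itemize}
\item In the first block, the cost is $1/4+\theta_1Y_n$.
\item In the second block, the cost is $1/2$ if $A_n\ne X_n$, and $0$ otherwise.
\item In the third block, the cost is $1/4+\theta_2Y_n$ if the DM played $1$ at some stage of the second block. Otherwise it is $1/4+m/k$.
\end{itemize}
Let $B_1$ be the sum of $\theta_1Y_n$ over the first block, and $B_2$ the sum of $\theta_2Y_n$ over the third. Set $s=t_0-k/2$ and
\[
\delta(b)=\E U(t_0+b+B_2)-U(t_0+b+m).
\]
By the intermediate value theorem, we can choose $|m|\le k\theta_2$ such that $\E\delta(B_1)=0$. The DM learns nothing about the signs, so she values the two versions of the third block equally. Playing $A_n=X_n$ throughout the second block is therefore optimal, and strictly so if $U$ is strictly increasing. We complete the policy optimally after her own deviations.

The IM knows $B_1$. If $\delta(B_1)>0$, he replaces each observation of the second block by an alarm with probability $\varepsilon$. Otherwise he does nothing. This design is consistent, and
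\[
\tilde J-J=(1-1/N)^k\big(1-(1-\varepsilon)^k\big)\,\E\,\delta(B_1)^+\ge c\min\{1,\eta\}\,\E|\delta(B_1)| .
\]
By the mean central limit theorem \cite{Go}, a sum of $k$ fair signs can be coupled with $\sqrt k\zeta$ at expected distance at most $1$. Apply this to $B_1$ and $B_2$, and use $|U(t)-U(t')|\le\omega_1(1)(1+|t-t'|)$. Lemma \ref{lem:rigid} then gives
\[
\E|\delta(B_1)|\ge c\,\omega_3^*(\sqrt N)-C\omega_1(1).
\]
The negative term is absorbed by (\ref{eq:first}), which proves (\ref{eq:lower}). The version with $\omega_3$ follows from Lemma \ref{lem:compare} with $r_0=1$.
\qed

In the setting of Theorem \ref{thm:lower}, the first term of (\ref{eq:main}) has order $\eta\,\omega_1(1)$. It matches (\ref{eq:lower}) for every $U$ when $\eta\le1$. It matches for all $\eta$ when $U$ is convex or concave on $\R$, because $\omega_1$ is then linear. In these cases, Theorem \ref{thm:main} gives the worst deviation of each individual utility up to a factor $\log(2N)$ in its second term. The logarithm does not affect the following consequences.

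\begin{corollary}
\label{cor}
Fix $\kappa\in(0,1]$ and $\beta=1$.\\
(a) For $U(t)=t^+$, the quantity $\mathcal D(U,N,\varepsilon)$ equals $\varepsilon N+\min\{\varepsilon N^{3/2},\sqrt N\}$ up to factors depending only on $\kappa$.\\
(b) Let $u:\R\to\R$ be nondecreasing and uniformly continuous. There is a constant $K$ such that $\mathcal D(u(\cdot/N),N,\varepsilon)\le K\varepsilon$ for all $N$ and $\varepsilon$ if and only if $u$ is Lipschitz and $\omega_3(u;h)=O(h^2)$ as $h\to0$.
\end{corollary}

\noindent{\bf Proof}.
In (a), $\omega_1(r)=r$ and $\omega_3(r)\le4r$. Since $U_h''$ is the density of $h\zeta$, we have $\omega_3^*(r)\ge cr$. Apply Theorems \ref{thm:main} and \ref{thm:lower}.

In (b), Theorem \ref{thm:main} bounds $\mathcal D$ by $C\varepsilon N[\omega_1(u;1/N)+\omega_3(u;N^{-1/2})]$, which proves sufficiency. Conversely, Theorem \ref{thm:lower} with $\varepsilon=1/N$ gives
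\[
\omega_1(u;1/N)+\omega_3^*(u;N^{-1/2})=O(1/N).
\]
The bound on the first term makes $u$ Lipschitz, by subadditivity. The bound on the second gives $\omega_3^*(u;h)=O(h^2)$. Lemma \ref{lem:compare} with $r_0\to0$ yields $\omega_3(u;h)=O(h^2)$.
\qed

The condition on $\omega_3$ in (b) is the classical one for $u'$ to be continuous and to lie in the Zygmund class, that is, $\omega_2(u';h)=O(h)$ \cite{DL}. It holds if $u'$ is Lipschitz, and it fails if $u$ has a kink.

Two further examples, with $\beta=1$, show the roles of the hypotheses in Theorem \ref{thm:main}.

\paragraph{A policy that is not optimal}
Take the alarms of the second model, $U(t)=t$, and the cost $c=a\in\{0,1\}$. Let the DM play $1$ from the first alarm on. False alarms at rate $\varepsilon\le1/N$ cause a deviation of order $\varepsilon N^2$. The right side of (\ref{eq:main}) is $O(\varepsilon N)$.

\paragraph{One-sided mixing}
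Condition (\ref{eq:mix}) cannot be replaced by a Doeblin minorization. Let $N=2k+1$ and $U(t)=\min\{t,k\}$. The hidden state starts as a fair bit, moves from $1$ to $0$ with probability $1/2$, and never leaves $0$. It is the cost during the first $k$ stages. It is revealed at stage $k$, which is free, and all other observations are uninformative. During the last $k$ stages the cost is $a\in\{0,1\}$. A DM who sees $Y_k=1$ believes that she has already paid $k$, so playing $1$ afterwards is optimal. Reporting $1$ with probability $\varepsilon$ at stage $k$ alone causes a deviation of at least $\varepsilon k/2$. The right side of (\ref{eq:main}) is $O(\varepsilon\sqrt k)$.

\section{Concluding Remarks}
\label{sec:conclusion}

For an optimal DM in a mixing model, the impact of manipulation is bounded by a term that accumulates with the distortion and a term that is paid once. The second term arises because the IM can steer a choice between risks that the DM values equally, using what he knows about her accumulated cost. The quantity $\psi=f\,(f'/f)'$ in Lemma \ref{lem:rigid} is the marginal utility times the derivative of the Arrow--Pratt coefficient, both computed for the smoothed utility. The attack thus exploits changes in risk attitude, whether the DM is risk-averse or risk-seeking.

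Several questions remain open. We have not optimized the dependence on $\kappa$ or closed the logarithmic gap for general utilities. The lower bound treats constant levels and $\beta^N\ge1/2$. It also uses a cost that depends on earlier actions, and we do not know whether it holds for every utility in stationary mixing models without that feature.

We close with two applications.

\paragraph{Choice of objective}
Shortfall objectives have a kink, and Corollary \ref{cor}(a) shows that a small distortion can then be amplified by a factor of order $\sqrt N$. For an objective of the average cost in a mixing model, rounding the kink so that the derivative is Lipschitz removes this growth with the horizon.

\paragraph{Persistence of an attack}
In a mixing model, an IM who aims for a deviation $g>C\omega_3(U;\sigma)$ against an optimal DM needs levels satisfying $C\ell\bar c\sum_n\beta^n\varepsilon_n\ge g-C\omega_3(U;\sigma)$. Beyond the one-time term, the required distortion grows in proportion to the target.

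\end{document}
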